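\documentclass[conference]{IEEEtran}
\usepackage{amsthm,amsfonts,amssymb,amsmath}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Inf}{Inf}

\begin{document}

\title{MinMax Rank Aggregation under Rearrangement Distances: Optimality of the Factor Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study median and minmax aggregation under five rearrangement distances: Cayley, double-cut-and-join, block interchange, and signed and unsigned reversal. For each of them, returning one of the inputs gives a $2$-approximation. We prove that achieving any constant factor below $2$ is NP-hard under the Unique Games Conjecture, and that achieving any constant factor below $4/3$ is NP-hard unconditionally. The main tool is a lemma showing that two independent random matchings of high entropy form few cycles.
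\end{abstract}

\section{Introduction}
Permutations describe both the preferences of voters and the order of genes along a chromosome. In either setting, a basic task is to summarize a list of permutations by a \emph{median}, which minimizes the average distance to the list, or by a \emph{center}, which minimizes the largest distance. The triangle inequality shows that one of the inputs is always within a factor $2$ of the optimum. For several distances used in voting, better medians can be found. The Spearman footrule median is computable exactly~\cite{dwork}, and the Kendall $\tau$ median has a polynomial time approximation scheme~\cite{ks}. The Ulam median can be approximated within a factor below $2$~\cite{cdk}, although not within a factor below $35/34$ unless P${}={}$NP~\cite{azgor}. In genomics, the aggregate represents an ancestral genome, and the distance counts rearrangements such as reversals~\cite{hp,bourque} or double-cut-and-join (DCJ) operations~\cite{yaf}. Caprara~\cite{caprara} gave a $(2-2/m)$-approximation for the reversal median of $m$ genomes. To our knowledge, no constant factor below $2$ is known for arbitrary $m$.

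Li and Milenkovic~\cite{lm} placed medians and centers in a common framework. Given classes of rankings $\Sigma^1,\ldots,\Sigma^C$ and weights $\lambda_k>0$, their problem is
\begin{align*}
\textbf{MinMax:}\quad \min_{\pi}\max_k \lambda_k\, d(\pi,\Sigma^k),
\end{align*}
where $d(\pi,\Sigma^k)$ is either the average or the smallest distance from $\pi$ to a member of $\Sigma^k$. For these two versions they gave the selection rules Pick-Rnd-Perm and min-Pick-Perm. Both rules return an input, and both are $2$-approximations under every pseudometric, the first one in expectation. They also found that selection performs poorly in practice, and developed convex programming methods for the Kendall $\tau$ and the footrule, with ancestral genomes as an application. This raises the question of whether any efficient method has a better guarantee than selection under the distances that model genome rearrangement.

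The known hardness results do not answer this question. The closest one is due to Caprara~\cite{caprara}, who expressed the reversal median in terms of cycles formed by matchings and proved that it is APX-hard. NP-hardness is known for the DCJ median~\cite{caprara,tannier}, for the Cayley center~\cite{popov,bachmaier}, and for the Cayley and block interchange medians~\cite{cunha}.

Our main result is that, under the Unique Games Conjecture (UGC)~\cite{khot}, selection is optimal for the Cayley, DCJ, block interchange, signed reversal and unsigned reversal distances. This holds for the median, for the center, and hence for both versions of \textbf{MinMax}. The same reduction shows that factors below $4/3$ are NP-hard without any conjecture.

All five distances are governed by the number of cycles in a union of two matchings. A reduction from unique games naturally controls only the shortest cycles, which express equality of labels, while an aggregate can profit from cycles of any bounded length. Our main step, Lemma~\ref{lem:cycles}, controls all of these lengths. Its proof uses a sampling idea that Katz and Trevisan~\cite{kt} introduced for locally decodable codes. We combine the lemma with a long code test of the form used by Khot et al.~\cite{kkmo}, analyzed through the Majority is Stablest theorem~\cite{moo}.

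\section{Mathematical Preliminaries}
We write $[n]=\{1,\ldots,n\}$ and let $\bS_n$ be the symmetric group. A \emph{matching} is a set of disjoint pairs of points, and it need not be perfect. We also view a matching $x$ as the partial function that sends a point to its mate. For two matchings on the same points, $c(x,y)$ is the number of cycles in the multigraph $x\cup y$, where a common edge counts as a cycle. Replacing $k$ edges of one of the matchings changes $c(x,y)$ by at most $k$.

Consider $n$ points called \emph{heads} and $n$ points called \emph{tails}. A perfect matching is \emph{bipartite} if each of its edges joins a head to a tail. Bipartite perfect matchings may be identified with elements of $\bS_n$. The Cayley distance, which is the least number of arbitrary transpositions that turn one permutation into another, then equals
\begin{align}\label{eq:cay}
d_{Cay}(x,y)=n-c(x,y).
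\end{align}

To describe genomes, fix a bipartite perfect matching $I$, whose edges are the \emph{genes} $0,\ldots,n-1$. A genome with circular chromosomes is an arbitrary perfect matching $x$, which lists the adjacent gene ends. Its chromosomes are the cycles of $x\cup I$. A DCJ operation replaces two edges of $x$ by two other edges on the same four points, and~\cite{yaf}
\begin{align}\label{eq:dcj}
d_{DCJ}(x,y)=n-c(x,y).
\end{align}

A signed permutation of the genes $1,\ldots,n-1$ becomes a circular chromosome when we prepend $+0$ and join the two ends. This identifies signed permutations with the perfect matchings $x$ that satisfy $c(x,I)=1$, and it orders the edges of such an $x$ from left to right. All signs are positive exactly when $x$ is bipartite. A \emph{block interchange} exchanges two disjoint segments. For permutations with positive signs~\cite{christie},
\begin{align}\label{eq:bi}
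d_{BI}(x,y)=(n-c(x,y))/2.
\end{align}
A \emph{signed reversal} reverses a segment and flips its signs. The resulting distance satisfies
\begin{align}\label{eq:hp}
0\leq d_{sR}(x,y)-(n-c(x,y))\leq \nu+2.
\end{align}
Here $\nu$ is the largest number of disjoint intervals of edges of $x$ such that each interval contains all $x$-edges of some cycle of $x\cup y$ with at least two $x$-edges. Indeed, by the Hannenhalli--Pevzner theorem~\cite{hp}, the middle term of~\eqref{eq:hp} is the number of hurdles or that number plus one, and all hurdles but at most one occupy disjoint intervals of this kind. Finally, $d_{uR}$ denotes the reversal distance between permutations without signs.

\begin{definition}
Let $\star\in\{Cay,DCJ,BI,sR,uR\}$, and let $\sigma_1,\ldots,\sigma_m$ be inputs, with repetitions allowed. The median-$\star$ problem is to minimize $\frac1m\sum_i d_\star(\pi,\sigma_i)$ over $\pi$. The center-$\star$ problem is to minimize $\max_i d_\star(\pi,\sigma_i)$.
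\end{definition}
The median problem is \textbf{MinMax} with one class under the average class distance. The center problem is \textbf{MinMax} with singleton classes of equal weight, under either class distance.

\begin{definition}
A \emph{unique game} $\cU$ with $R$ labels is a bipartite multigraph on $U\cup V$ in which all vertices of $U$ have the same degree, together with a bijection $\varphi_e$ of $[R]$ for each edge $e$. A labeling $\psi$ satisfies $e=(u,v)$ if $\varphi_e(\psi(u))=\psi(v)$. We write $\val(\cU)$ for the largest fraction of edges satisfied by a labeling. We write $\val_2(\cU)$ for the largest probability, over all labelings, that two independent uniform edges at a uniform $u\in U$ are both satisfied.
\end{definition}
The UGC asserts that for every $\delta>0$ there is an $R$ for which it is NP-hard to distinguish $\val\geq1-\delta$ from $\val\leq\delta$~\cite{khot}. Regularity on $U$ may be assumed by~\cite{kr}. In the first case $\val_2\geq1-2\delta$. Building on the $2$-to-$2$ games theorem~\cite{kms}, Bhangale and Khot~\cite{bk} proved the same NP-hardness statement with the first case replaced by the following: some labeling satisfies all edges at a $1/2-\delta$ fraction of the vertices of $U$. In that case $\val_2\geq1/2-\delta$.

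We need one result on product spaces. Let $\Omega$ be a finite set with the uniform measure, and let $f:\Omega^R\to[0,1]$. A \emph{$\rho$-copy} of $w\in\Omega^R$ is obtained by independently keeping each coordinate with probability $\rho$ and resampling it otherwise. Let $N_\rho f(w)$ be the mean of $f$ on a $\rho$-copy of $w$. With $f=\sum_{S\subseteq[R]}f_S$ the Efron--Stein decomposition, put
$$\Inf_h^{r}(f)=\sum_{S\ni h,\ |S|\leq r}\bE[f_S^2].$$
This quantity is convex in $f$ and at most $1$, and its sum over $h\in[R]$ is at most $r$.

\begin{theorem}[\cite{moo}]\label{thm:moo}
For every $\Omega$, $\rho\in(0,1)$ and $\zeta>0$, there are $r\geq1$ and $\tau>0$, independent of $R$, with the following property. If $f:\Omega^R\to[0,1]$ has $\Inf_h^r(f)\leq\tau$ for all $h$, then
$$\bE[(N_\rho f)^2]\leq(\bE f)^{2/(1+\rho^2)}+\zeta.$$
\end{theorem}
This is the Majority is Stablest theorem at correlation $\rho^2$, combined with the hypercontractive bound $\mu^{2/(1+\rho^2)}$ on the noise stability of a Gaussian halfspace of measure $\mu$~\cite{odonnell}.

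\section{Hardness of Approximate \textbf{MinMax} Aggregation}
\begin{theorem}\label{thm:main}
Let $\star\in\{Cay,DCJ,BI,sR,uR\}$ and $\varepsilon>0$. Under the UGC, given $\sigma_1,\ldots,\sigma_m$ and $D>0$, it is NP-hard to distinguish between the following cases:
\begin{enumerate}
\item some $\pi$ has $d_\star(\pi,\sigma_i)\leq(\frac12+\varepsilon)D$ for all $i$;
\item every $\pi$ has $\frac1m\sum_i d_\star(\pi,\sigma_i)\geq(1-\varepsilon)D$.
\end{enumerate}
Hence the median, the center and both versions of \textbf{MinMax} are NP-hard to approximate within any constant factor below $2$. Without the UGC, the same statements hold with $\frac34$ in place of $\frac12$ and $\frac43$ in place of $2$.
\end{theorem}

In Section~\ref{sec:genomes} we derive this theorem from the next one. Suppose that the points are split into $T$ \emph{layers}, each with $n/T$ heads and $n/T$ tails. A perfect matching is \emph{layered} if it is bipartite and has no edge between different layers.

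\begin{theorem}\label{thm:match}
For every integer $T\geq2$ there is $\delta>0$ with the following property. For every fixed $R$, a deterministic polynomial time algorithm maps a unique game $\cU$ with $R$ labels to layered matchings $x_1,\ldots,x_m$ on $2n$ points in $T$ layers, such that:
\begin{itemize}
\item[(a)] some layered $y$ has $c(x_i,y)\geq(\frac12\val_2(\cU)-\frac1T)n$ for all $i$;
\item[(b)] if $\val(\cU)\leq\delta$, then $\frac1m\sum_i c(x_i,y)\leq n/T$ for every perfect matching $y$.
\end{itemize}
\end{theorem}

The proof has three parts. We first bound the number of cycles formed by two independent random matchings. We then build a game whose labels are matchings of constant size. Finally, we assemble these small matchings into the inputs $x_i$.

\subsection{Diffuse matchings}
Let $\Phi=[q]\times\{0,1\}$, and let $\cP$ be the set of all matchings on $\Phi$. We write $|P|$ for the number of edges of $P\in\cP$.

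\begin{definition}
A random matching $F\in\cP$ is \emph{$(\alpha,\beta)$-diffuse} if
$$\bP[P\subseteq F]\leq q^{\beta q-\alpha|P|}\quad\text{for all }P\in\cP.$$
\end{definition}
The definition constrains only large sets of edges, and it allows strong correlations among the edges. Conditioning on an event of probability at least $q^{-tq}$ turns an $(\alpha,\beta)$-diffuse matching into an $(\alpha,\beta+t)$-diffuse one.

\begin{lemma}\label{lem:cycles}
For all $\alpha,\eta>0$ there is $\beta>0$ such that, for all sufficiently large $q$, any two independent $(\alpha,\beta)$-diffuse matchings $Y,F$ satisfy $\bE[c(Y,F)]\leq\eta q$.
\end{lemma}

We prove a stronger statement: the endpoint of an alternating walk cannot be predicted from one of the two matchings. For $a\in\Phi$, put
$$a_0=a,\qquad a_{2i+1}=Y(a_{2i}),\qquad a_{2i+2}=F(a_{2i+1}).$$
Any equality or membership that involves an undefined value is regarded as false. Define
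\begin{align*}
p_j(F,a)&=\max_{b\in\Phi}\bP_Y[a_{2j+1}=b],\\
\Delta_j(Y,F)&=\bE_{F,a}[p_j(F,a)],
\end{align*}
where $a$ is uniform in $\Phi$. The number $\Delta_j(Y,F)$ depends only on the laws of $Y$ and $F$.

\begin{lemma}\label{lem:walk}
For all $\alpha,\eta>0$ and $j\geq0$ there is $\beta\in(0,1]$ such that, for all sufficiently large $q$, any two independent $(\alpha,\beta)$-diffuse matchings $Y,F$ satisfy $\Delta_j(Y,F)\leq\eta$.
\end{lemma}
\begin{proof}
We may assume $\alpha,\eta\leq1$, and we use induction on $j$.

Let $j=0$ and take $\beta=\alpha\eta/4$. For each $a$, let $b(a)$ be a most likely mate of $a$ under $Y$. There are at most $2q$ pairs $\{a,b(a)\}$. By a union bound, $Y$ contains at least $\eta q/2$ of them with probability at most $4^q q^{-\alpha\eta q/4}$. Each such edge accounts for at most two of the $2q$ points. Thus $\Delta_0\leq\eta/2+4^qq^{-\alpha\eta q/4}\leq\eta$ for large $q$.

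Let $j\geq1$. Let $\beta_1$ be the constant given by the induction hypothesis for $j-1$ and $\eta/8$, and set
$$t=\beta_1/16,\qquad s=4/(\eta t^j).$$
Using the induction hypothesis again, choose $\beta\leq\beta_1/2$ so that, for large $q$,
\begin{align}\label{eq:short}
\Delta_i(Y,F)\leq\frac{\eta}{24s^2j^2}\quad\text{for all }i<j.
\end{align}
Let $b_F(a)$ attain the maximum in $p_j(F,a)$. We first show that most of the predictor $b_F$ has a short description. We then condition on this description and exchange the roles of the two matchings.

\textbf{Step 1: Compressing the predictor.} Let $S\subseteq\Phi$ contain each point independently with probability $t$. For fixed $F$ and $a$, put
$$Z(b)=\bP_Y[a_{2j+1}=b\ \text{ and }\ a_1,a_3,\ldots,a_{2j-1}\in S].$$
The \emph{list} of $a$ consists of the points $b$ with $Z(b)\geq1/s$, so it has at most $s$ members. The walk applies $F$ only at $a_1,a_3,\ldots,a_{2j-1}$. Hence the list depends on $F$ only through the restriction of the function $F$ to $S$.

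Suppose that $p_j(F,a)\geq\eta/2$, and write $Z=Z(b_F(a))$. Then $\bE_S[Z]\geq t^j\eta/2=2/s$. The variable $Z$ is an average, over $Y$, of indicator variables determined by $S$. Two of these indicators are independent if the corresponding sets $\{a_1,a_3,\ldots,a_{2j-1}\}$ are disjoint. For two independent copies of $Y$, these sets meet with probability at most $j\sum_{i<j}p_i(F,a)$, and so this quantity bounds the variance of $Z$. Chebyshev's inequality gives
$$\bP_S[Z<1/s]\leq s^2j\sum_{i<j}p_i(F,a).$$

Call $(F,a)$ \emph{missed} if $p_j(F,a)\geq\eta/2$ and $b_F(a)$ is not in the list of $a$. By~\eqref{eq:short}, this has probability at most $\eta/24$ over $F$, $a$ and $S$. By Markov's inequality, we may fix a set $S$ such that $|S|\leq6tq$ and $(F,a)$ is missed with probability at most $\eta/8$.

Define a partial function $B_F$ by $B_F(a)=b_F(a)$ if $b_F(a)$ is in the list of $a$, and leave it undefined otherwise. Then
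\begin{align}\label{eq:split}
\Delta_j(Y,F)\leq\frac\eta2+\frac\eta8+\bP[a_{2j+1}=B_F(a)].
\end{align}
The function $B_F$ is specified by the restriction of $F$ to $S$ and by at most one list member for each $a$. For large $q$, the number of possible functions $B_F$ is therefore at most
$$(2q+1)^{6tq}(s+1)^{2q}\leq q^{7tq}.$$

\textbf{Step 2: Exchanging the matchings.} The functions $B$ with $\bP[B_F=B]<q^{-8tq}$ have total probability at most $q^{-tq}$. Fix any other $B$, and let $F'$ be $F$ conditioned on $B_F=B$. Then $F'$ is independent of $Y$, and it is $(\alpha,\beta_1)$-diffuse because $\beta+8t\leq\beta_1$.

Suppose that the walk defined by $Y$ and $F'$ has $a_{2j+1}=B(a)$. Removing its first and last steps gives
$$(F'\circ Y)^{j-1}(F'(a_1))=a_{2j}=Y(B(Y(a_1))).$$
The right side depends only on $Y$ and $a_1$. Moreover, the map $a\mapsto a_1$ is injective for each $Y$. It follows that
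$$\bP[a_{2j+1}=B(a)\mid B_F=B]\leq\Delta_{j-1}(F',Y)\leq\eta/8.$$
Substituting in~\eqref{eq:split} gives $\Delta_j(Y,F)\leq3\eta/4+q^{-tq}\leq\eta$ for large $q$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cycles}]
Let $\ell=\lceil2/\eta\rceil$. At most $q/\ell$ cycles have more than $\ell$ edges of $Y$. If $a$ lies on a cycle with $j+1$ edges of $Y$, then $a_{2j+1}=F(a)$. Hence
$$\bE[c(Y,F)]\leq q/\ell+2q\sum_{j<\ell}\Delta_j(Y,F).$$
Apply Lemma~\ref{lem:walk} with $\eta/(4\ell)$ for each $j<\ell$.
\end{proof}

\subsection{A game on matchings}
Call $[q]\times\{0\}$ and $[q]\times\{1\}$ the two \emph{sides} of $\Phi$. The group $\Gamma=\bS_q\times\bS_q$ permutes each side separately, and so it acts on $\cP$. Let $\Omega\subseteq\cP$ consist of the $q!$ perfect matchings between the two sides. The group acts on $\Omega^R$ coordinatewise and preserves the uniform measure.

A \emph{matching game} is a bipartite multigraph whose edges, called \emph{links}, carry elements $\gamma_\xi\in\Gamma$. An \emph{assignment} gives each node $b$ a matching $M_b\in\cP$. A link $\xi$ from a left node $b$ to a right node $b'$ has \emph{score} $c(\gamma_\xi M_b,M_{b'})$. It is \emph{satisfied} if $\gamma_\xi M_b=M_{b'}$.

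\begin{lemma}\label{lem:game}
Let $1/\eta\geq2$ be an integer. There are $q$ and $\delta>0$ such that, for fixed $R$, a unique game $\cU$ can be mapped in polynomial time to a matching game with the following properties:
\begin{itemize}
\item[(a)] some assignment with values in $\Omega$ satisfies at least a $\val_2(\cU)-2\eta$ fraction of the links;
\item[(b)] if $\val(\cU)\leq\delta$, every assignment has average score at most $5\eta q$.
\end{itemize}
\end{lemma}
\begin{proof}
Set $\rho=1-\eta$, and define $\alpha\in(0,\frac12)$ by $1+2\alpha=2/(1+\rho^2)$. Take $\beta$ from Lemma~\ref{lem:cycles}. Fix $q$ large enough for that lemma and for
\begin{align}\label{eq:q}
(34^q+1)/\eta\leq q^{2\beta q}.
\end{align}
Take $r$ and $\tau$ from Theorem~\ref{thm:moo} with $\zeta=1/(|\cP|q^q)$, and put $\delta=\eta\tau^2/(4r|\cP|)$. None of these constants depends on $R$.

The left nodes and the right nodes are two copies of $V\times\Omega^R$. For $w\in\Omega^R$ and an edge $e$ of $\cU$, define $w^e$ by $(w^e)_{\varphi_e(h)}=w_h$. A link is generated as follows.
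\begin{enumerate}
\item Choose $u\in U$ and $w\in\Omega^R$ uniformly.
\item Choose a uniform edge $e=(u,v)$, a $\rho$-copy $z$ of $w^e$, and a uniform $\gamma\in\Gamma$.
\item Repeat the previous step independently to obtain $e'=(u,v')$, $z'$ and $\gamma'$.
\item Join the left node $(v,\gamma z)$ to the right node $(v',\gamma'z')$ by a link that carries $\gamma'\gamma^{-1}$.
\end{enumerate}
A $\rho$-copy can be generated from a uniform element of $([1/\eta]\times\Omega)^R$. We create one link for each outcome of the uniform choices, and we discard isolated nodes. The resulting game has polynomial size.

For (a), let $\psi$ attain $\val_2(\cU)$, and assign $z_{\psi(v)}$ to each node $(v,z)$. Suppose that $\psi$ satisfies $e$ and $e'$, and that coordinate $\psi(v)$ of $z$ and coordinate $\psi(v')$ of $z'$ are not resampled. The ends of the link then receive $\gamma w_{\psi(u)}$ and $\gamma'w_{\psi(u)}$, so the link is satisfied. This has probability at least $\val_2(\cU)-2\eta$.

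For (b), fix an assignment, and denote it by $M$ on the left and by $M'$ on the right. The score of the random link is $c(Y,F)$, where
$$Y=\gamma^{-1}M_{(v,\gamma z)},\qquad F=\gamma'^{-1}M'_{(v',\gamma'z')}.$$
These two matchings are independent given $(u,w)$. We claim that the conditional law of $Y$ is $(\alpha,\beta)$-diffuse, except with probability $2\eta$ over $(u,w)$. The same then holds for $F$ by symmetry. Since every score is at most $q$, Lemma~\ref{lem:cycles} gives (b).

To prove the claim, define for $P\in\cP$
\begin{align*}
f_{v,P}(z)&=\bP_\gamma[\gamma P\subseteq M_{(v,\gamma z)}],\\
g_{u,P}(w)&=\bE_{e=(u,v)}[f_{v,P}(w^e)].
\end{align*}
Then $\bP[P\subseteq Y\mid u,w]=N_\rho g_{u,P}(w)$.

\textbf{Step 1: Influences.} Call $u$ \emph{bad} if $\Inf_h^r(g_{u,P})>\tau$ for some $h$ and $P$, and give a bad $u$ such an $h$ as its label. By convexity, at least a $\tau/2$ fraction of the edges $e=(u,v)$ have $\Inf^r_{\varphi_e(h)}(f_{v,P})\geq\tau/2$. For each $v$, at most $2r|\cP|/\tau$ coordinates have influence at least $\tau/2$ on some $f_{v,P}$. Label $v$ by a uniform such coordinate, if there is one. The expected fraction of satisfied edges is at least $\bP[u\text{ is bad}]\cdot\tau^2/(4r|\cP|)$. Since $\val(\cU)\leq\delta$, at most an $\eta$ fraction of $U$ is bad.

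\textbf{Step 2: Means.} Fix $u$ and write $\mu_P=\bE[g_{u,P}]$. A matching on $\Phi$ has at most $2^q$ submatchings, so $\sum_P\mu_P\leq2^q$. For uniform $z$, the point $\gamma z$ is independent of $\gamma$. Thus $\mu_P\leq2^q/|\Gamma P|$, where $\Gamma P$ is the orbit of $P$.

Suppose that $P$ has $k$ edges, of which $k_0$ and $k_1$ lie within the two sides and $k_2$ join the sides. Permuting the endpoints of each type of edge shows that
$$|\Gamma P|\geq k_0!\,k_1!\,k_2!\geq k!/3^k\geq q^k(3\mathrm{e})^{-q},$$
where the last step uses $k\leq q$ and $q^k/k!\leq \mathrm{e}^q$. Hence $q^{|P|}\mu_P\leq17^q$.

\textbf{Step 3: Diffuseness.} If $u$ is not bad, Theorem~\ref{thm:moo} gives
\begin{align*}
&\bE_w\sum_Pq^{2\alpha|P|}(N_\rho g_{u,P}(w))^2\\
&\qquad\leq\sum_P\mu_P\,(q^{|P|}\mu_P)^{2\alpha}+1\leq34^q+1.
\end{align*}
By Markov's inequality and~\eqref{eq:q}, the sum inside the expectation is at most $q^{2\beta q}$ for all but an $\eta$ fraction of the points $w$. For each such $w$, we have $N_\rho g_{u,P}(w)\leq q^{\beta q-\alpha|P|}$ for all $P$. This proves the claim.
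\end{proof}

\subsection{Assembling the inputs}
We now prove Theorem~\ref{thm:match}. Apply Lemma~\ref{lem:game} with $\eta=1/(8T)$, and set
$$\ell=1/\eta,\qquad Q=2q\ell,\qquad K=12\ell Q/\eta.$$
Take $T$ disjoint copies of the matching game, and repeat every link $K$ times. Both conclusions of the lemma still hold, and every node now has degree at least $K$. Let $\cL$ be the set of links.

For each node $b$, create $\deg(b)$ copies of $\Phi$, called the \emph{fibers} of $b$. There are $2|\cL|$ fibers and $2n$ points, where $n=2q|\cL|$. The heads are the points on side $0$ of the left fibers and on side $1$ of the right fibers. The layers are the $T$ copies of the game.

A \emph{wiring} $\omega$ consists of a bijection, for each node, from its fibers to its links. Each link $\xi$ then has a left fiber and a right fiber, and we call these two fibers \emph{partners}. For every $\xi$ and $a\in\Phi$, join the point $a$ of the left fiber to the point $\gamma_\xi a$ of the right fiber. This defines a layered matching $x_\omega$. Every input will be of this form.

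For part (a), take the assignment from Lemma~\ref{lem:game}(a), and let $y$ equal $M_b$ inside each fiber of $b$. This matching is layered. Under any wiring, every satisfied link yields $q$ cycles of length four. Therefore
$$c(x_\omega,y)\geq(\val_2(\cU)-2\eta)q|\cL|=(\tfrac12\val_2(\cU)-\eta)n.$$

Part (b) must also cover matchings $y$ that join different fibers. Call a cycle of $x_\omega\cup y$ \emph{short} if it has at most $\ell$ edges of $x_\omega$.

\begin{lemma}\label{lem:wiring}
Suppose that $\val(\cU)\leq\delta$. For every perfect matching $y$ and a uniformly random wiring $\omega$, the expected number of short cycles is at most $6\eta n$.
\end{lemma}
\begin{proof}
Let $y_f\in\cP$ consist of the edges of $y$ inside the fiber $f$. Call two distinct fibers \emph{adjacent} if $y$ has an edge between them. Each fiber is adjacent to at most $2q$ others.

We expose $\omega$ gradually. A \emph{query} to an unexposed fiber reveals its link and its partner, and both fibers become exposed. Given the answers to at most $Q$ adaptive queries, the remaining parts of the bijections are uniform and independent. Each node has lost at most $Q$ links and $Q$ fibers. The next query therefore has two properties:
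\begin{itemize}
\item[(i)] any specified fiber is the partner with probability at most $1/(K-Q)\leq2/K$;
\item[(ii)] the answer is within total variation distance $2Q/K$ of a uniform link at the node together with a uniform fiber at the other end of that link.
\end{itemize}
A fiber $f'$ is a \emph{leaf} of a cycle if the cycle visits $f'$ and every $y$-edge of the cycle that touches $f'$ lies inside $f'$.

\textbf{Case I: Short cycles without a leaf.} Fix a point and follow its cycle, starting with an $x_\omega$-edge, for at most $\ell$ such edges. Make queries as they are needed. At each query, the current fiber and the exposed fibers number at most $2\ell$, so at most $2Q$ fibers are adjacent to one of them. By (i), except with probability $4\ell Q/K$, no query returns such a fiber as the partner.

Suppose that no query does so and that the cycle is short. Let $f'$ be the last partner revealed. At that moment all fibers visited by the cycle are exposed, and none of them is adjacent to $f'$. So $f'$ is a leaf. Summing over the $2n$ starting points, the expected number of short cycles without a leaf is at most $8\ell Qn/K$.

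\textbf{Case II: Short cycles with a leaf.} Fix a fiber $f$ of a node $b$. We count the short cycles for which the partner $f'$ of $f$ is a leaf. Each of them uses an edge of $y_{f'}$, so there are at most $q$.

From every point of $f$, follow the alternating path that begins with a $y$-edge. Stop when a $y$-edge enters $f$, or when more than $\ell$ edges of $x_\omega$ would be needed. This takes at most $Q$ queries, none of them to $f$. Abort if $f$ is revealed as a partner, which by (i) has probability at most $2Q/K$. Otherwise, the paths that return to $f$ pair up some of its points and define a matching $Y\in\cP$.

A short cycle with leaf $f'$ alternates between these paths and excursions that go from $f$ to $f'$, along an edge of $y_{f'}$, and back to $f$. The number of such cycles is thus at most the score of the link of $f$ when $b$ is assigned $Y$ and the other end is assigned $y_{f'}$. The matching $Y$ is determined before $f$ is queried. By (ii), the expected count is at most $s(b)+4qQ/K$. Here $s(b)$ is the maximum over $Y\in\cP$ of the expected score, taken for a uniform link at $b$ and a uniform fiber $f'$ at its other end.

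Assign to each left node a maximizing $Y$, and to each right node the matching $y_{f'}$ of one of its fibers, chosen uniformly. The expected total score is $\sum_{b\text{ left}}\deg(b)s(b)$. By Lemma~\ref{lem:game}(b), it is at most $5\eta q|\cL|$. The same bound holds for the right nodes. Summing over all $n/q$ fibers, the expected number of short cycles with a leaf is at most $5\eta n+4Qn/K$.

The two cases together give at most $5\eta n+12\ell Qn/K=6\eta n$.
\end{proof}

It remains to replace the random wiring by a list that works for all $y$ at once. Consider all events $A$ that prescribe the links of at most $2\ell$ specified fibers. Their number $H$ is polynomial in $n$. Grouping the short cycles by the links and fibers that they use, we can write their number as
$$\sum_A\kappa_A(y)\mathbf{1}_A(\omega),\qquad 0\leq\kappa_A(y)\leq n.$$
Let $X(\omega)=(\mathbf{1}_A(\omega)-\bP[A])_A\in\mathbb{R}^H$. This vector has mean zero. We choose $\omega_1,\ldots,\omega_m$ in turn so that
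$$\Big\langle X(\omega_i),\sum_{k<i}X(\omega_k)\Big\rangle\leq0.$$
The method of conditional expectations finds $\omega_i$ in polynomial time, by wiring one fiber at a time. Indeed, the probability of $A$ given a partial wiring is either zero or an explicit product of reciprocals of falling factorials.

By induction, $\|\sum_{i\leq m}X(\omega_i)\|_2^2\leq mH$. Take $m=(H/\eta)^2$ and $x_i=x_{\omega_i}$. By the Cauchy--Schwarz inequality, for every $y$ the average number of short cycles over this list differs from its expectation by at most $nH/\sqrt m=\eta n$. At most $n/\ell=\eta n$ cycles are not short. If $\val(\cU)\leq\delta$, Lemma~\ref{lem:wiring} now gives
$$\frac1m\sum_ic(x_i,y)\leq8\eta n=n/T.$$
This completes the proof of Theorem~\ref{thm:match}.\hfill$\square$

\section{Permutations and Genomes}\label{sec:genomes}
We now prove Theorem~\ref{thm:main}. Apply Theorem~\ref{thm:match} with $T\geq\max\{7,7/\varepsilon\}$, and decrease $\delta$ if necessary so that $\delta\leq1/T$. Put $\theta=1/2$ when reducing from the UGC, and $\theta=3/4$ when reducing from the theorem of Bhangale and Khot. For a positive instance, some layered $y$ satisfies
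\begin{align}\label{eq:yes}
n-c(x_i,y)\leq(\theta+2/T)n\quad\text{for all }i.
\end{align}
For a negative instance, every perfect matching $y'$ satisfies
\begin{align}\label{eq:no}
\frac1m\sum_i(n-c(x_i,y'))\geq(1-1/T)n.
\end{align}

\textbf{Case I: $d_{Cay}$ and $d_{DCJ}$.} The inputs and $y$ are bipartite. The claim follows from~\eqref{eq:cay} and~\eqref{eq:dcj}, with $D=n$.

\textbf{Case II: $d_{BI}$ and $d_{sR}$.} We must turn each matching into a single chromosome. Index the layers modulo $T$, and let the genes $I$ pair the tails of layer $t$ with the heads of layer $t+1$. If $x$ is layered, then the $x$-edges along a cycle of $x\cup I$ pass through the layers in cyclic order. There are thus at most $n/T$ such cycles, and each has an $x$-edge in layer $0$. Remove one such edge from every cycle, and join the resulting paths head to tail into a single cycle. This gives a layered matching $\hat x$ with $c(\hat x,I)=1$ that differs from $x$ in at most $n/T$ edges.

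The new inputs are the permutations $\hat x_i$, all of whose signs are positive. For $\hat x_i$ and $\hat y$, the bound~\eqref{eq:yes} holds with $4/T$ in place of $2/T$. The bound~\eqref{eq:no} holds with $2/T$ in place of $1/T$. By~\eqref{eq:bi}, this proves the claim for block interchanges, with $D=n/2$.

Every cycle of $\hat x_i\cup\hat y$ stays within one layer, and two edges of $\hat x_i$ in the same layer are at least $T$ positions apart. Hence $\nu\leq n/T$ in~\eqref{eq:hp}. Since $n\geq T$, a positive instance has $d_{sR}(\hat x_i,\hat y)\leq(\theta+7/T)n$ for all $i$. In a negative instance, every signed permutation has average distance at least $(1-2/T)n$. This proves the claim for signed reversals, with $D=n$.

\textbf{Case III: $d_{uR}$.} Let $J=12T$. Form $\sigma_i$ from the permutation $\hat x_i$ by replacing each gene $g$ with a strip $g_0g_1\cdots g_J$. A signed reversal is simulated by reversing whole strips. So the bound of Case II for positive instances remains valid.

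Conversely, let $\pi$ be any permutation of the strip elements. For $j\in[J]$, let $\pi^j$ be the signed permutation that orders the genes by the positions of $g_j$ in $\pi$, with $g$ positive exactly when $g_{j-1}$ precedes $g_j$. Fix a sequence of $d=d_{uR}(\sigma_i,\pi)$ reversals from $\sigma_i$ to $\pi$. Let $k_j$ be the number of genes $g$ for which some reversal in the sequence contains exactly one of $g_{j-1},g_j$. The two elements are adjacent until this first happens, and a reversal has only two ends. Hence $\sum_jk_j\leq2d$.

On the remaining genes, the sequence acts by signed reversals and transforms the restriction of $\hat x_i$ into the restriction of $\pi^j$. Any one gene can be moved to the right end and made positive by at most three signed reversals. Doing so for the $k_j$ exceptional genes in both permutations gives $d_{sR}(\hat x_i,\pi^j)\leq d+6k_j$. Therefore
$$\frac1J\sum_{j=1}^Jd_{sR}(\hat x_i,\pi^j)\leq(1+1/T)\,d_{uR}(\sigma_i,\pi).$$
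Average over $i$ and apply Case II to each $\pi^j$. In a negative instance, the average unsigned distance from $\pi$ to the inputs is then at least $(1-2/T)n/(1+1/T)\geq(1-3/T)n$. This proves the claim with $D=n$.

Finally, consider an algorithm with a constant approximation factor below $1/\theta$. For sufficiently small $\varepsilon$, its output on a positive instance has average distance less than $(1-\varepsilon)D$. This yields a perfect matching that violates~\eqref{eq:no}: the output itself in Cases I and II, and one of the $\pi^j$ in Case III. Such a violation is checked by counting cycles, so the algorithm distinguishes positive from negative instances.\hfill$\square$

\begin{remark}
The number of inputs in our reduction grows polynomially with $n$. Theorem~\ref{thm:main} therefore leaves open whether the factor $2-2/m$ is optimal for the median of a fixed number $m$ of genomes, and in particular whether $4/3$ is optimal for three.
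\end{remark}

\end{document}
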